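# A Gibbard–Satterthwaite Theorem for Ordinal Dominance under Anonymous Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who reasons by ordinal dominance sorts the possible states of an election by their distance from a poll, and compares two ballots at the nearest states where they differ. We ask whether a voting rule can be designed so that such voters may safely ignore the poll and vote sincerely.

We show that it cannot, when distance counts changed ballots and voters distinguish all distances. Take any anonymous rule with $m$ candidates, three of whom each win with probability at least $\delta$ under impartial culture. In all large electorates, some sincere vote is ordinally dominated with probability at least $(\delta/m)^{O(m)}$. The bound is independent of the number of voters, and it holds for any finite ballot format and any way of voting that ignores the poll. For large $m$ and $\delta\le 1/4$ it is optimal up to the constant in the exponent. A positive bound independent of the number of voters also holds when anonymous profiles are drawn uniformly.

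## 1 Introduction

Every anonymous voting rule with at least three possible winners can be manipulated (Gibbard 1973; Satterthwaite 1975). There are two standard reasons to hope that this matters little. A voter in a large election is almost never pivotal. She is also uncertain about the other votes, so a lie that helps in one state may hurt in another.

**Manipulation at a distance.** Lev, Meir, Obraztsova and Polukarov (2019) proposed a model in which both hopes can be examined without probabilistic beliefs. A poll generates nested sets of states, with the inner sets regarded as far more likely. One ballot *ordinally dominates* another if it is a safe improvement on one of these sets. They used this notion to justify several heuristics that respond to the poll, such as the Leader Rule (Laslier 2009).

The simplest heuristic is to vote sincerely whatever the poll says, and it is natural to ask which rules justify it. The classical theorem says little here. It finds a profitable lie at a tie, but most polls are far from every tie. Seen from such a poll, a profitable lie may be hidden by harmful consequences that are equally near, and a designer is free to arrange this.

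**Contribution.** We show that a designer cannot do so at almost all polls. Throughout, rules are anonymous, distance is the number of changed ballots, and the number of voters $n$ is large. We assume that three candidates each win with probability at least $\delta$. We do not assume monotonicity, neutrality, efficiency or any form of tie-breaking.

- Under impartial culture, if voters distinguish all distances, some sincere vote is **ordinally dominated with probability at least $(\delta/m)^{Km}$**, for an absolute constant $K$ (Theorem 1). The same holds for every heuristic that ignores the poll, with any finite set of ballots.
- If voters distinguish only the distances from $r_0$ upward, the same bound applies to the probability of domination plus the probability that $r_0$ ballots can overturn the result.
- A positive bound **independent of $n$** also holds for uniformly random anonymous profiles (Theorem 2).
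- For large $m$ and $\delta\le1/4$, some rules have domination probability at most $(\delta/m)^{m/100}$ under impartial culture. So **the optimal bound is $(\delta/m)^{\Theta(m)}$** (Theorem 3).

The proof uses only voters who rank the prospective winner first or last. If their votes are undominated, the margin of victory is a monotone function of the ballots. We show that margins of this kind cannot fit together for three candidates.

**Related Work.** Quantitative versions of the Gibbard–Satterthwaite theorem were proved by Friedgut et al. (2011), Isaksson, Kindler and Mossel (2012), and Mossel and Rácz (2015). The last of these shows that a rule that is $\varepsilon$-far from all non-manipulable rules is manipulable with probability at least $\varepsilon^{15}/(10^{39}n^{67}m^{166})$. Such bounds must vanish as $n$ grows, since under Plurality some voter is pivotal with probability only $O(n^{-1/2})$. Xia (2023) obtains $\Omega(B/\sqrt n)$ for Condorcet-consistent rules and coalitions of size $B\le\sqrt n$. Our bound concerns a single voter and does not vanish.

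We borrow two ideas from these works. Looking for a place where three outcomes meet comes from Isaksson et al. Scaling up a finite impossibility proof and placing it at a random profile comes from Xia. Our stable colorings weaken the monotonicity condition of Muller and Satterthwaite (1977).

Dominance over a single information set was studied by Conitzer, Walsh and Xia (2011) and by Reijngoud and Endriss (2012), and over a ball around a poll by Meir, Lev and Rosenschein (2014). Hartman, Segal-Halevi and Tao (2025) and Yoshimura (2026) ask how much a voter must know for a safe manipulation to exist. Hartman et al. also deter safe manipulation by making outcomes depend erratically on the reports, an idea that we use in Section 6.

## 2 Model

There are $n$ voters and a set $C$ of $m\ge3$ candidates. Let $L$ be the set of strict orders on $C$, and let $A$ be a finite set of ballots. A *tally* is a vector $t\in\mathbb N^A$ with sum $n$. An anonymous *rule* $f$ maps tallies to candidates. This includes all score-based rules.

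A *state* $s$ is a vector in $\mathbb N^A$ with sum $n-1$, describing the ballots of the other voters. We identify a ballot with its unit vector, so casting $x$ in state $s$ elects $f(s+x)$. The distance between two states, or two tallies, is $\mathrm{dist}(s,z)=\frac12\|s-z\|_1$. It is the number of ballots that must change.

### 2.1 Information structures and ordinal dominance

Let $S_r(s)=\{z:\mathrm{dist}(s,z)\le r\}$. Fix an integer $r_0\ge0$. A voter who sees the poll $s$ has the information structure
$$S_{r_0}(s)\subseteq S_{r_0+1}(s)\subseteq S_{r_0+2}(s)\subseteq\cdots.$$
The main case is $r_0=0$.

**Definition 1** (Lev et al. 2019). For a voter with order $P$, ballot $y$ *ordinally dominates* ballot $x$ at $s$ if there is $r\ge r_0$ such that $f(z+y)\succeq_P f(z+x)$ for all $z\in S_r(s)$, with strict preference for at least one such $z$.

We evaluate dominance on the information sets themselves and do not assume the Sharp Pivot Property of Lev et al.

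**Example.** Consider Plurality with alphabetical tie-breaking, the poll $(45,40,14)$ for $a,b,c$, and a voter with $c\succ b\succ a$. She is not pivotal at the poll. Within distance 3, candidate $c$ never wins, and at $(42,42,15)$ a vote for $b$ replaces the winner $a$ by $b$. Thus $b$ ordinally dominates her sincere vote when $r_0\le3$.

### 2.2 Poll-free heuristics

A *poll-free heuristic* is a map $\sigma:L\to A$. Sincere voting with ranked ballots is the case where $A=L$ and $\sigma$ is the identity. A state is *bad* if, for some order $P$, the ballot $\sigma(P)$ is ordinally dominated there for a voter with order $P$. Otherwise it is *good*. The information structures above can justify $\sigma$, in the sense of Lev et al., only if every state is good.

Random tallies and states arise by drawing $n$ or $n-1$ orders and applying $\sigma$. Under *impartial culture* the orders are independent and uniform. Under *uniform polls* the vector that counts each order is uniform among all such vectors.

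The pair $(f,\sigma)$ is *$\delta$-contested* if three candidates each win with probability at least $\delta$. The *margin of victory* of a tally is the least number of ballots whose change alters the winner. We write
$$\beta=\Pr[\text{the state is bad}],\qquad \tau=\Pr[\text{the margin of victory is at most } r_0].$$
Margins are at least 1, so $\tau=0$ when $r_0=0$.

## 3 Margins of Victory

Let $f$ be non-constant. Let $M_a(t)$ be the distance from $t$ to the nearest tally that $a$ does not win. The *lead* of $a$ is $\ell_a(t)=\max(M_a(t)-r_0,\,0)$. Changing one ballot changes it by at most 1, and only the winner can have a positive lead. Put $\ell=\max_a\ell_a$, so that $\tau=\Pr[\ell=0]$.

**Lemma 1.** *Let $s$ be good and let $x$ be any ballot. If $P$ ranks $a$ first, then $\ell_a(s+\sigma(P))\ge\ell_a(s+x)$. If $P$ ranks $a$ last, then $\ell_a(s+\sigma(P))\le\ell_a(s+x)$.*

*Proof.* Fix $r\ge r_0$. The tallies within distance $r$ of $s+x$ are the tallies $z+x$ with $z\in S_r(s)$, together with the tallies $z+y$ with $z\in S_{r-1}(s)$ and $y\in A$. (Here $S_{-1}(s)=\emptyset$.) The second family does not depend on $x$. If $a$ loses somewhere in it, then $M_a(s+x)\le r$ for every $x$. Otherwise, $M_a(s+x)>r$ holds exactly when $x$ elects $a$ throughout $S_r(s)$.

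Suppose $P$ ranks $a$ first. If $x$ elects $a$ throughout $S_r(s)$ and $\sigma(P)$ does not, then $x$ dominates $\sigma(P)$, which is impossible at a good state. So $M_a(s+x)>r$ implies $M_a(s+\sigma(P))>r$.

Suppose $P$ ranks $a$ last. If $\sigma(P)$ elects $a$ throughout $S_r(s)$ and $x$ does not, then again $x$ dominates $\sigma(P)$. This gives the reverse implication. ∎

Call a tally $t$ *clean* if $t-x$ is good for every ballot $x$ that occurs in $t$. An *$a$-step* replaces a ballot $\sigma(Q)$ by a ballot $\sigma(P)$, where $Q$ ranks $a$ last and $P$ ranks $a$ first.

**Lemma 2.**

1. *If an $a$-step leads from $t$ to $t'$, both tallies are clean, and $\ell_a(t)\ge1$, then $\ell_a(t')=\ell_a(t)+1$.*
2. *Suppose $B$ steps in a sequence of $a$-steps have an unclean endpoint. Then for every integer $\kappa\ge1$, at most $\kappa+1+2B$ steps start at a tally with $1\le\ell_a\le\kappa$.*

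*Proof.* (1) Write $t'=t-\sigma(Q)+\sigma(P)$. Lemma 1 gives $\ell_a(t')\ge1$. The first step of a shortest path from $t'$ to a defeat of $a$ gives ballots $x,y$ with $\ell_a(t'-x+y)=\ell_a(t')-1$. Since $t'-x$ is good,
$$\ell_a(t')-1\ \ge\ \ell_a(t'-x+\sigma(Q))\ =\ \ell_a(t-x+\sigma(P)).$$
If $x=\sigma(P)$, the last term is $\ell_a(t)$. Otherwise $x$ occurs in $t$, so $t-x$ is good, and the last term is at least $\ell_a(t)$ by Lemma 1.

(2) Consider $\min(\ell_a,\kappa+1)$. A step with clean endpoints does not decrease it, and increases it if $1\le\ell_a\le\kappa$. Any other step decreases it by at most 1. Its total increase is at most $\kappa+1$. So at most $\kappa+1+B$ of the steps in question have clean endpoints. ∎

## 4 Stable Colorings

This section contains the combinatorial core of the proof. Let $\Lambda$ be a finite set of *labels*, which stand for classes of orders. A label may *top* a candidate, and it may *bottom* a candidate. We assume that for all $a\ne b$ there is a label $[ab]$ that tops $a$ and bottoms $b$.

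A *move* $X\to Y$ takes a point $u\in\mathbb Z^\Lambda$ to $u-X+Y$. It is *$a$-safe* if $Y$ tops $a$ or $X$ bottoms $a$. A coloring $g:\Omega\to C$ of a set $\Omega\subseteq\mathbb Z^\Lambda$ is *stable* if, for every $a$, each $a$-safe move within $\Omega$ from a point of color $a$ ends at a point of color $a$.

For $a\neq b$, a move $X\to Y$ is *$(a,b)$-strong* if $X$ bottoms $a$ or tops $b$, and $Y$ tops $a$ or bottoms $b$.

**Lemma 3.** *Let $g$ be stable on $\Omega$. Let $u'$ be obtained from $u$ by $k$ moves that are $(a,b)$-strong and at most $k$ further moves. Assume that $\Omega$ contains every point reachable from $u$ by at most $2k$ moves among the labels used. If $g(u)=a$, then $g(u')\ne b$.*

*Proof.* Add trivial moves so that there are exactly $k$ further moves. Pair each strong move $X\to Y$ with a further move $U\to V$, and replace the pair by $X\to V$ and $U\to Y$. This has the same total effect.

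Each new move is either $a$-safe or the reverse of a $b$-safe move. Apply the $a$-safe ones to $u$, reaching a point $u''$ of color $a$. Then $u''$ is reached from $u'$ by $b$-safe moves, so $g(u')\neq b$. ∎

**Lemma 4.** *If $g$ is stable on all points within $4m-2$ moves of $o$, then at most two colors occur within two moves of $o$.*

*Proof.* Suppose $a,b,c$ all occur. Let $u^*$ be obtained from $o$ by the following $4m-6$ moves.

| Group | Move | Number of copies |
|---|---|---|
| I | $[ca]\to[ac]$ | $2m-4$ |
| II | $[ab]\to[ba]$ | $2$ |
| III | $[bc]\to[cb]$ | $2$ |
| IV$_d$, for each $d\notin\{a,b,c\}$ | $[dc]\to[cd]$ | $2$ |

Then $u^*$ is reached by at most $4m-4$ moves from a point of each color $a,b,c$. In each of the following cases, $2m-2$ of these moves are strong:

- for $(a,b)$, groups I and III;
- for $(b,c)$, groups I and II;
- for $(c,a)$, groups II, III and all groups IV$_d$;
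- for $(a,d)$ with $d\notin\{a,b,c\}$, groups I and IV$_d$.

Lemma 3 with $k=2m-2$ now excludes every color at $u^*$. ∎

We next show that three colors must meet, in two different domains. For the first, $\Lambda$ consists of the *pair labels* $[ab]$ and of labels $a^+$ and $a^-$ for each candidate $a$. The label $a^+$ only tops $a$, and $a^-$ only bottoms $a$. Put $v_a=a^+-a^-$. For an integer $T\ge m$, let
$$\Omega_T=\Big\{u\in\mathbb Z^\Lambda:\ \sum_Xu_X=0,\ \ \|u\|_1\le40T,\ \ \sum_{a\ne b}|u_{[ab]}|\le8m\Big\}.$$

**Lemma 5.** *No stable coloring of $\Omega_T$ satisfies $g(Tv_a)=a$ for three different candidates $a$.*

*Proof.* In this proof all points and moves use only the labels $a^\pm$. By Lemma 4, at most two colors occur within two moves of any such point with norm at most $30T$.

Suppose there are three such candidates. Walk from one of their points $Tv_a$ through $0$ to another. Two consecutive points on the walk have different colors $d$ and $d'$. Let $c$ be one of the three candidates with $c\notin\{d,d'\}$. Let $w_0,\dots,w_J$ be a walk from one of the two consecutive points through $0$ to $(T+1)v_c$, using moves $\pm v_a$, with $J\le2T+1$.

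We claim that for each $k\le J$ there are $i,j\ge0$ with $i+j\le2k$ such that both $d$ and $d'$ occur within one move of
$$u_k=w_k-iv_d-jv_{d'}.$$
This holds for $k=0$. Given $u_k$, let $u=u_k+w_{k+1}-w_k$. Both colors occur within two moves of $u$, so no other color does. The move $-v_{d'}$ is $(d,d')$-strong, so Lemma 3 shows that $u-2v_{d'}$ does not have color $d'$. It therefore has color $d$. Likewise $u-2v_d$ has color $d'$. Hence two consecutive points of
$$u-2v_{d'},\quad u-v_{d'},\quad u,\quad u-v_d,\quad u-2v_d$$
have colors $d$ and $d'$. Take one of them as $u_{k+1}$. This proves the claim.

Now $u_J=(T+1)v_c-iv_d-jv_{d'}$, and by symmetry we may assume $j\ge i$. A point of color $d'$ is then obtained from $Tv_c$ by $j+1$ moves that are $(c,d')$-strong and at most $i+1$ further moves. This contradicts Lemma 3.

All the points $u_k$ and $u$ have norm at most $10T+8$. All points needed for Lemma 3 have norm at most $18T+12$. So the argument stays within the required domains. ∎

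For the second domain, $\Lambda=L$. An order tops its first candidate and bottoms its last.

**Lemma 6.** *Let $g$ be stable on $\{u\in\mathbb N^L:\sum_Pu_P=T\}$. Then at most two colors occur among the points with all coordinates at least $4m$.*

*Proof.* Set aside $4m$ copies of each order, and view $g$ as an anonymous rule for the remaining voters. By Lemma 4, any two of these voters can produce at most two colors when the others are fixed.

Suppose three colors occur. Some voter, the pivot, can choose between two colors $a$ and $b$ at some profile. Let $c$ be a third color that occurs. Choose orders $F$ and $G$ that rank $c$ first, with $b$ last in $F$ and $a$ last in $G$.

Take any other voter, and let $g'$ be the two-voter rule obtained by letting only her and the pivot vary. Its range is $\{a,b\}$. Every move away from $F$ is $b$-safe, so $g'(F,F)=b$ would make $g'$ constant. Hence $g'(F,F)=a$, and likewise $g'(G,G)=b$. If $g'(F,G)=a$, give the other voter the order $G$. Otherwise give her $F$. In both cases, by anonymity, the pivot obtains $a$ with $F$ and $b$ with $G$.

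Repeating this for each voter yields a profile of color $a$ in which all remaining voters rank $c$ first. That profile is reached from any profile of color $c$ by $c$-safe moves, a contradiction. ∎

## 5 Poll-Free Heuristics and Ordinal Dominance

### 5.1 Impartial culture

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $m\ge3$, $0<\delta\le1/3$ and $n\ge n_0(m,\delta)$. Under impartial culture, every $\delta$-contested pair $(f,\sigma)$ and every $r_0\ge0$ satisfy*
$$\beta+\tau\ \ge\ (\delta/m)^{Km}.$$
*In particular, $\beta\ge(\delta/m)^{Km}$ when $r_0=0$.*

A voter's order is independent of the other ballots. So for $r_0=0$, the expected fraction of voters whose own ballot is ordinally dominated, given the others' ballots, is at least $\beta/m!\ge(\delta/m)^{(K+1)m}$.

The idea is to place a scaled copy of $\Omega_T$ at a random profile. If $\beta+\tau$ were small, the winners would form a coloring forbidden by Lemma 5. In this subsection $m$ and $\delta$ are fixed, and $o(1)$ refers to $n\to\infty$, uniformly in $A,f,\sigma$ and $r_0$.

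**Generating the profile.** Use the labels of Lemma 5. Each voter independently draws a label $X$ with probability $p_X$, where
$$p_{a^+}=p_{a^-}=\frac1{3m},\qquad p_{[ab]}=\frac1{3m(m-1)}.$$
She then draws a uniform order consistent with her label. The resulting order is uniform on $L$. Let $N$ be the vector of label counts.

For each label, list the orders of its voters by voter index, and continue the list with fresh independent orders consistent with the label. These lists are independent of $N$. For $z\in\mathbb N^\Lambda$ with sum $n$, let $t(z)$ be the tally obtained by applying $\sigma$ to the first $z_X$ orders of each list.

Then $t(N)$ is an impartial-culture tally, and a move changes one ballot of $t(z)$. By Lemma 1, an $a$-safe move from a clean tally does not decrease $\ell_a$. The move $v_a$ is an $a$-step.

The next lemma bounds the effect of shifting $N$. Put $\chi(w)=\sum_Xw_X^2/(np_X)$.

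**Lemma 7.** *Let $w\in\mathbb Z^\Lambda$ have sum zero and norm $O(\sqrt n)$. For every $\varphi:\mathbb Z^\Lambda\to[0,1]$, put $q=\mathbb E\varphi(N)$ and $q'=\mathbb E\varphi(N+w)$. Then*
$$q'\le\sqrt{e^{\chi(w)}q}+o(1)\qquad\text{and}\qquad q\le\sqrt{e^{\chi(w)}q'}+o(1).$$

*Proof.* Call $z$ typical if $|z_X-np_X|\le n^{0.6}$ for all $X$. Both $N$ and $N+w$ are typical with probability $1-o(1)$. For typical $z$, expanding logarithms gives
$$\rho(z):=\frac{\Pr[N+w=z]}{\Pr[N=z]}=\prod_X\frac{z_X!}{(z_X-w_X)!\,(np_X)^{w_X}}=e^{Y(z)-\chi(w)/2+o(1)},$$
where $Y(z)=\sum_Xw_X(z_X-np_X)/(np_X)$.

The variable $Y(N)$ is a sum of $n$ independent centered terms of size $O(n^{-1/2})$, with total variance $\chi(w)$. So $\mathbb Ee^{\lambda Y(N)}=e^{\lambda^2\chi(w)/2}+o(1)$ for fixed $\lambda$. Restricted to typical $N$, both $\mathbb E\rho^2$ and $\mathbb E\rho^{-1}$ are therefore at most $e^{\chi(w)}+o(1)$. Apply Cauchy–Schwarz to $\varphi\cdot\rho$ and to $\sqrt{\varphi\rho}\cdot\sqrt{\varphi/\rho}$. ∎

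We also use the bounded differences inequality (McDiarmid 1989). If $F$ is a function of $k$ independent variables, and changing one of them changes $F$ by at most 1, then each of $\Pr[F\ge\mathbb EF+\lambda]$ and $\Pr[F\le\mathbb EF-\lambda]$ is at most $e^{-2\lambda^2/k}$ for $\lambda>0$.

*Proof of Theorem 1.* Set
$$h=\lfloor\sqrt n/m^2\rfloor,\qquad T=\big\lceil6m^2\sqrt{\ln(2/\delta)}\big\rceil.$$
For large $n$, the product $Th$ lies between $5\sqrt{n\ln(2/\delta)}$ and $7\sqrt{n\ln(2/\delta)}$.

For each move $u\to u'$ within $\Omega_T$, its *segment* consists of the points $w=hu+j(u'-u)$ for $0\le j\le h$. With probability $1-o(1)$, all the vectors $N+w$ are nonnegative, and we absorb the contrary event in the error terms. Each such $w$ has norm at most $41Th$, and its pair coordinates have norm at most $9mh$. Hence
$$\chi(w)\le\frac{3m(41Th)^2+3m^2(9mh)^2}{n}=O\big(m\ln(2/\delta)\big).$$
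Also $|\Omega_T|\le(80T+1)^{2m}(2m^2+1)^{8m}$. So for an absolute constant $K_0$, the number $Z=(m/\delta)^{K_0m}$ exceeds each of
$$e^{\chi(w)},\qquad |\Omega_T||\Lambda|^2,\qquad 2\cdot m!,\qquad 100/\delta.$$
Suppose for contradiction that $\beta+\tau\le Z^{-40}$. Put $\gamma=Z^{-14}$ and $\kappa=\lceil\gamma h\rceil$.

**Step 1: few tallies are unclean.** Let $\pi_x\ge1/m!$ be the probability of a ballot $x\in\sigma(L)$. The probability of a tally $t$ equals $n\pi_x/t_x$ times the probability of the state $t-x$, whenever $t_x\geq1$. With probability $1-o(1)$, all these factors are at most 2. So $t(N)$ is unclean with probability at most $2\cdot m!\,\beta+o(1)$.

Apply Lemma 7, with $\varphi(z)$ the probability over the lists that $t(z)$ is unclean. For every segment point $w$, the tally $t(N+w)$ is unclean with probability at most $Z^{-18}$.

Let $E_1$ be the event that every segment has fewer than $\kappa$ unclean tallies. By Markov's inequality and a union bound, $E_1$ fails with probability at most
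$$Z(h+1)Z^{-18}/\kappa\le2Z^{-3}.$$

**Step 2: leads are large.** Fix $a$ and apply Lemma 2(2) to the segment from $0$ to $hv_a$. Taking expectations, some $j<h$ satisfies
$$\Pr\big[1\le\ell_a(t(N+jv_a))\le\kappa\big]\le\frac{\kappa+1}h+4Z^{-18}+o(1)\le2\gamma.$$
By Lemma 7, $\Pr[1\le\ell_a(t(N))\le\kappa]\le2Z^{-6.5}$. Summing over $a$ and adding $\tau$ gives
$$\Pr[\ell(t(N))\le\kappa]\le Z^{-5}.\tag{1}$$

Let $E_2$ be the event that $\ell(t(N+hu))>\kappa$ for all $u\in\Omega_T$. By Lemma 7 and a union bound, $E_2$ fails with probability at most $|\Omega_T|(Z^{-2}+o(1))\le1/Z$.

Define $g(u)=f(t(N+hu))$. On $E_1\cap E_2$ this coloring is stable. Indeed, on the segment of an $a$-safe move from a point of color $a$, the lead of $a$ starts above $\kappa$ and drops fewer than $\kappa$ times.

**Step 3: three colors appear.** Let $a$ win with probability at least $\delta$. By (1), with probability at least $\delta-Z^{-5}-2Z^{-3}$ we have both $E_1$ and $\ell_a(t(N))>\kappa$.

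On this event, follow the $T$ segments from $0$ to $Thv_a$. On each of them $\ell_a$ stays positive, and fewer than $2\kappa$ steps have an unclean endpoint. By Lemma 2(1), each segment raises $\ell_a$ by at least $h-4\kappa\ge h/2$. So $\ell_a(t(N+Thv_a))\ge Th/2$.

Now replace the last $Th$ voters labeled $a^-$ (all of them, if there are fewer) by the first fresh orders in the list of $a^+$. Let $F$ be the lead of $a$ in the resulting tally. With probability $1-o(1)$ we have $F=\ell_a(t(N+Thv_a))$. Hence $\Pr[F\ge Th/2]\ge\delta/2$.

The variable $F$ depends on the $n$ label–order pairs and on $Th\le n$ fresh orders. Deleting a voter removes one ballot from the resulting tally, and inserting a voter adds one. So changing one variable changes $F$ by at most 1. The bounded differences inequality gives
$$\mathbb EF\ \ge\ Th/2-\sqrt{n\ln(2/\delta)}\ \ge\ 2\sqrt n,$$
and then $\Pr[F=0]\le e^{-4}$. Thus $g(Tv_a)=a$ with probability at least $1-e^{-4}-o(1)$.

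The failure probabilities of $E_1$, of $E_2$, and of this last event for three candidates sum to less than 1. Some realization therefore contradicts Lemma 5. This proves the theorem with $K=40K_0$. ∎

### 5.2 Uniform polls

Under impartial culture, the usual rules have margins of order $\sqrt n$. The next theorem shows that the phenomenon persists under uniform polls, where their margins are typically linear in $n$.

**Theorem 2.** *For all $m\ge3$ and $\delta>0$ there are $c>0$ and $n_0$ with the following property. Under uniform polls with $n\ge n_0$, every $\delta$-contested pair $(f,\sigma)$ and every $r_0\geq 0$ satisfy $\beta+\tau\ge c$.*

*Proof.* Otherwise there is a sequence of $\delta$-contested instances with $n\to\infty$ and $\beta+\tau\to0$. Put $D=m!$. A *profile* is a vector $y\in\mathbb N^L$ with sum $n$, and $t(y)$ is its tally. There are $\Theta(n^{D-1})$ profiles, and at most a fraction $D\beta=o(1)$ of them have unclean tallies.

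For each $a$, fix an order $P$ with $a$ first and an order $Q$ with $a$ last. Partition the profiles into $O(n^{D-2})$ lines in direction $P-Q$, and apply Lemma 2(2) on each line. For every fixed $\gamma>0$ this gives
$$\Pr[\ell\le\gamma n]\le O_m(\gamma)+o(1).\tag{2}$$
Fix $\gamma$ so that the right side is eventually below $\delta$. Then three candidates each have a profile at which their lead exceeds $\gamma n$.

Let $T$ be a large constant and let $h=\lfloor n/(T+1)\rfloor$. Choose $y_0$ uniformly among the vectors in $\mathbb N^L$ with sum $n-Th$. For $u\in\mathbb N^L$ with sum $T$, put $g(u)=f(t(y_0+hu))$.

Rounding shows that every profile is within $O(mDh)$ changes of some $y_0+hu$ with all coordinates of $u$ at least $4m$. Choose $T$ so that this distance is below $\gamma n$. Then three colors occur among these points $u$, for every $y_0$.

Define segments as before. Each point of each segment, translated by $y_0$, is uniform on a set of $\Theta(n^{D-1})$ profiles. The number of segments is constant. By (2), for a small enough constant $\gamma'>0$, all the tallies $t(y_0+hu)$ have lead above $\gamma'n$ with probability at least $1/2$. By Markov's inequality, every segment has fewer than $\gamma'n$ unclean tallies with probability $1-o(1)$.

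When both events hold, Lemma 1 makes $g$ stable. This contradicts Lemma 6. ∎

## 6 Rules with Few Dominated Votes

The bound in Theorem 1 is small when $m$ is large. This is unavoidable.

**Theorem 3.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $0<\delta\le1/4$ and $n\ge n_0(m,\delta)$. Consider ranked ballots, sincere voting, impartial culture and $r_0=0$. Then some $\delta$-contested rule has $\beta\le(\delta/m)^{m/100}$.*

*Proof.* Call a state $z$ a *loss* for distinct orders $(P,Q)$ if $f(z+P)\succ_Pf(z+Q)$. Suppose $P$ and $Q$ give equal outcomes on $S_{r-1}(s)$, and $S_r(s)$ contains a loss. Then $Q$ does not ordinally dominate $P$ at $s$.

We construct rules at random. The pairs $\{z+P,z+Q\}$ are the edges of a union of paths. So among any $k$ states, at least $k/2$ have pairwise disjoint pairs. Fix candidates $a,b,c$ and put $D=m!$.

**Case $\delta\ge1/m$.** Start with Plurality restricted to $a,b,c$. Independently make each tally a *trap* with probability $\rho=D^{-3/2}$, and let each trap elect a uniformly random member of $C$.

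With probability $1-o(1)$, a poll $s$ contains every order, and the original winner is the same at all tallies $z+P$ with $z\in S_1(s)$. Fix such a poll. With probability at least $1-D\rho$, no tally $s+P$ is a trap, and then all ballots give the same outcome at $s$.

Each $z\in S_1(s)$ is a loss for $(P,Q)$ with probability at least $\rho(1-\rho)/m$. If $P$ ranks the original winner first, it suffices that only $z+Q$ is a trap and that it elects the last candidate of $P$. Otherwise it suffices that only $z+P$ is a trap and that it elects the first candidate of $P$. Since $|S_1(s)|>D(D-1)$,
$$\mathbb E\beta\le D^{-1/2}+D^2e^{-\sqrt D/(5m)}+o(1).$$

By Markov's inequality, some realization has $\beta\le3\mathbb E\beta$ and traps of total probability at most $3\rho$. For large $m$ and $n$, this rule is $\frac14$-contested and has $\beta\le m^{-m/4}\le(\delta/m)^{m/8}$.

**Case $\delta<1/m$.** For $(i,j)\in\{(a,b),(b,c),(a,c)\}$, define $w_{ij}(P)$ as follows.

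- It is $1$ if $P$ ranks $i$ first or $j$ last.
- It is $-1$ if $P$ ranks $j$ first or $i$ last.
- Otherwise it is $1$ if $a\succ_Pb$, and $-1$ if not.

Reversing $P$ changes the sign, so $w_{ij}$ has mean zero. Let $W_{ij}$ be its sum over the ballots.

Choose $\lambda$ so that a standard normal variable exceeds $\lambda$ with probability $2\delta$. For large $m_0$ we have $\lambda^2\ge\ln(1/\delta)$. Set
$$\theta_{ab}=\lambda\sqrt n,\qquad\theta_{bc}=-\lambda\sqrt n,\qquad\theta_{ac}=0,$$
and extend $w,W,\theta$ antisymmetrically. For $i\in\{a,b,c\}$ let
$$R_i=\{t:\ W_{ij}(t)>\theta_{ij}+1\text{ for both } j\in\{a,b,c\}\setminus\{i\}\}.$$
These regions are at distance at least 2 from each other. Elect $i$ on $R_i$. At every other tally, elect an independent uniform member of $C$.

Call $s$ *deep* if some $i$ has $W_{ij}(s)>\theta_{ij}+n^{1/4}$ for both $j$. We show that with high probability all deep states are good.

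Fix such $s$ and $i$, and fix $P\ne Q$. Let $r$ be least such that some $z\in S_r(s)$ has $z+P\notin R_i$ or $z+Q\notin R_i$. Then $r\ge n^{1/4}/3$. In the change from $s$ to $z$, we may replace the $r$ new ballots by any ballots that rank $i$ last, since these minimize both $w_{ij}$. Hence there are at least $r+1$ such states $z$.

For each of them, the tallies $z+P$ and $z+Q$ are within distance 1 of $R_i$. So each tally either lies in $R_i$ or has a random outcome. If only $z+P$ is random, then $P$ does not rank $i$ first, because such orders maximize both $w_{ij}$. If only $z+Q$ is random, then $P$ does not rank $i$ last. In all cases $z$ is a loss with probability at least $1/m^2$.

The probability that $S_r(s)$ contains no loss is thus at most $(1-m^{-2})^{n^{1/4}/6}$. There are only polynomially many triples $(s,P,Q)$. So we can fix a rule for which every deep state is good.

Apart from an event of probability $o(1)$, a state that is not deep has cyclic comparisons $W_{ij}>\theta_{ij}$. This requires
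$$W_{ab}-W_{ac}>\lambda\sqrt n\qquad\text{or}\qquad W_{ac}-W_{bc}>\lambda\sqrt n.$$
A ballot contributes to these differences only if its first or last candidate is among $a,b,c$. Its contribution is therefore centered, with variance at most $24/m$. By the central limit theorem, each event has probability at most $e^{-\lambda^2m/48}+o(1)\le\delta^{m/48}+o(1)$.

For large $m$ and $n$ we get $\beta\le\delta^{m/50}\le(\delta/m)^{m/100}$. Finally, $R_a$ and $R_c$ each have probability at least $2\delta-\delta^{m/48}-o(1)$, and $R_b$ has probability at least $1-4\delta-o(1)$. So the rule is $\delta$-contested. ∎

**Remark.** The term $\tau$ cannot be dropped for general $r_0$. Elect an independent uniform member of $\{a,b,c\}$ at every tally, and take $r_0=\lceil\ln^2n\rceil$. Each set $S_{r_0}(s)$ has more than $r_0$ states, so it lacks a loss for a given pair with probability at most $(2/3)^{r_0/2}$. By a union bound, $\beta=0$ with high probability. The rule is also $\frac14$-contested with high probability, by Chebyshev's inequality.

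## 7 Discussion and Future Directions

For a fixed set of candidates, classical opportunities to manipulate become rare as the electorate grows. Under the finest distance-based hierarchy, ordinally dominated sincere votes do not. An anonymous rule with three serious contenders can justify a heuristic at almost all polls only if the heuristic uses the poll. If the hierarchy starts at a larger radius, a rule can escape this conclusion only by leaving a constant fraction of elections within that radius of a different result.

Our proofs use anonymity, consecutive radii, and the distance that counts changed ballots. We have not treated other metrics or hierarchies with wide gaps. The rules in Theorem 3 are deliberately erratic near ties, so it is natural to ask whether monotone rules obey a much larger lower bound.

The Leader Rule uses the identities of the leader and the runner-up. Determining the least information about a poll that a justified heuristic must use is a further direction.
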